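# Potential future exposure from the PDE loss: sharp error rates and a residual correction for the deep parametric PDE method

Claude

*Autonomous unpublished manuscript*

**Abstract**
The deep parametric PDE method trains a network on mean squared residuals, while counterparty credit risk asks for a quantile, the potential future exposure. We determine how accurate this quantile is when the loss is $J$. We consider basket calls in the multivariate Black–Scholes model, with the residuals sampled along slightly widened exposure scenarios. The known argument, via the mean squared price error, gives the order $J^{1/3}$. We prove that the worst-case order is $J^{1/2}$. It drops to $J$ if each scenario is corrected by about $\log_2(1/J)$ evaluations of the residual at geometrically spaced times. With $m$ evaluations on each of $n$ levels, we find the exact order for all $m$ and $n$. The residual only needs to be square integrable, and the dependence on the dimension is explicit.

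**Keywords** Deep parametric PDE method · Potential future exposure · A posteriori error estimates · Nested simulation · Basket options

## 1 Introduction

In this article, we connect the two halves of Glau and Wunderlich (2023). Their theory concerns the approximation of functions and the loss of the deep parametric PDE method. Their experiments report the potential future exposure (PFE), a quantile of the option value at a future date. This raises a question which, as far as we know, has not been studied: *what does the value of the loss say about the error in the PFE?*

A quantile is decided by a thin layer of scenarios around one level set of the price, and a mean square says little about thin layers. A mean squared price error $J$ therefore only guarantees a PFE error of order $J^{1/3}$. We show that the PDE residual is worth more. It prevents the error from concentrating in such a layer, and it can be sampled to cancel the leading part of the error that remains.

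The table lists the worst-case orders for a fixed model, small $J$ and a risk level above $1/2$. The first row is known. The others are proved below.

| Quantity bounded by $J$ | Residual evaluations per scenario | PFE error |
|---|---|---|
| Mean squared price error | none | $J^{1/3}$ |
| PDE loss | none | $J^{1/2}$ |
| PDE loss | $N\le J^{-2}$, at uniform times | at least $J^{3/5}N^{-1/5}$ |
| PDE loss | $\log_2(1/J)$, at geometric times | $J$ |
| PDE loss | $m\log_2(m^{3/2}/J)$, at geometric times | $J/m$ |

An accuracy $\varepsilon$ thus requires training to a loss of order $\varepsilon$, instead of $\varepsilon^3$. The spacing of the times matters: uniform times need on the order of $J^{-2}$ evaluations or more to match $\log_2(1/J)$ geometric ones.

Our loss has the same two residuals as the original one. However, its points are drawn from a Gaussian law that follows the scenarios, rather than uniformly from a box. Section 4.1 compares the two.

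### 1.1 Literature review

Glau and Wunderlich (2022) bound the squared $L^2$-error of the price by the loss, once a boundary residual is included. Related estimates are found in Shin et al. (2020), De Ryck and Mishra (2022) and Mukherjee et al. (2026). Mean square bounds for learned value processes are given by Gnoatto et al. (2020) and Boudabsa and Filipović (2022). Passing from a mean square to indicator functions costs a cube root, see Avikainen (2009). Ditkowski et al. (2020) observed that derivatives of a surrogate have to be controlled if the density of its output is to be accurate.

Correcting an approximate solution by simulating the Feynman–Kac formula for its residual is an idea used by Gobet and Maire (2005). For neural networks, see Fan et al. (2025) and the control variates of Sabate Vidales et al. (2021). For smooth output functionals, residual corrections are known to double the order (Pierce & Giles, 2000). These results do not cover quantiles.

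The closest work concerns nested simulation. Gordy and Juneja (2010) show that $m$ inner samples bias a quantile by $\mathcal O(1/m)$. They assume that the value and the rescaled inner noise have a joint density, with bounds on two derivatives and four moments that are uniform in $m$. Giorgi et al. (2020) derive expansions under density assumptions, and the adaptive method of Giles and Haji-Ali (2019) uses normalised moments of order above two. A bound on the loss implies none of these conditions. We obtain the rate $1/m$ without them, with the loss as the constant.

Our proof uses the common factor decomposition of Bayer et al. (2018) and exchangeable pairs (Stein, 1986). It also uses a self-bounding argument in the spirit of the proof of the Berry–Esseen theorem by Bolthausen (1984).

### 1.2 Structure of the article

Section 2 introduces the model, the loss and the correction. The upper and lower bounds are proved in Sect. 3. Section 4 draws the consequences for exposure calculations, and Sect. 5 concludes.

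## 2 The PDE loss and the corrected exposure

We fix the model parameters and omit them from the notation. Let $r\ge0$, let $\Gamma=(\rho_{ij}\sigma_i\sigma_j)$ be positive definite, and put $\sigma_{\max}=\max_i\sigma_i$. The payoff is
$$g(x)=\Big(\sum_{i=1}^d w_ie^{x_i}-K\Big)_+,\qquad w_i>0,\ K>0 .$$
Its price $u(\tau,x)$ at time to maturity $\tau$ solves $\partial_\tau u+\mathcal Lu=0$ with $u(0,\cdot)=g$, where
$$\mathcal Lu=ru-\sum_i\Big(r-\frac{\sigma_i^2}2\Big)\partial_iu-\frac12\sum_{i,j}\Gamma_{ij}\partial_{ij}u .$$

Fix an exposure date $t\in(0,T)$ and a risk level $\alpha\in(0,1)$, and put $\tau_0=T-t$. The log-prices $X_s$ form a Brownian motion with covariance $\Gamma$ and a deterministic starting point. On $[0,t]$ they have an arbitrary deterministic drift, for instance the real-world one. On $[t,T]$ they have the risk-neutral drift. The exposure is $V=u(\tau_0,X_t)>0$. We write $F$ for its distribution function and
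$$q=\mathrm{PFE}_\alpha(t)=\inf\{y: F(y)\ge\alpha\}.$$

With $\mathbf 1=(1,\dots,1)^\top$, let $\bar\sigma=(\mathbf 1^\top\Gamma^{-1}\mathbf 1)^{-1/2}\le\sigma_{\max}$ be the volatility of the minimum variance portfolio. We decompose
$$X_s=Y_s+\bar\sigma B_s\mathbf 1,\qquad B_s=\bar\sigma\,\mathbf 1^\top\Gamma^{-1}(X_s-\mathbb EX_s).$$
Computing covariances shows that the *common factor* $B$ is a standard Brownian motion independent of $Y$.

A *pricer* is a continuous function $v$ on $[0,T]\times\mathbb R^d$ that is $C^{1,2}$ for $\tau>0$ and grows at most exponentially in $x$. Its residuals are
$$R_{\rm int}=\partial_\tau v+\mathcal Lv,\qquad R_{\rm ic}=v(0,\cdot)-g.$$
We sample them along $\hat X_s=Y_s+\sqrt2\,\bar\sigma B_s\mathbf 1$, which doubles the variance of the common factor:
$$\mathcal J_t(v)=\int_t^T\mathbb E\,R_{\rm int}(T-s,\hat X_s)^2\,\mathrm ds+\mathbb E\,R_{\rm ic}(\hat X_T)^2 .$$
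Every network with the hyperbolic tangent as activation function is a pricer with finite loss.

To define the correction, put $h_j=2^{1-j}\sqrt{\tau_0}$ and $S_1=\tau_0$. For $j\ge2$, let $S_j$ be uniform on $[h_j^2,4h_j^2]$ and independent of $X$. These intervals tile $(0,\tau_0]$. Set
$$I_1=-e^{-r\tau_0}R_{\rm ic}(X_T),\qquad I_j=-3h_j^2e^{-rS_j}R_{\rm int}(\tau_0-S_j,X_{t+S_j})\quad(j\ge2).$$
Given the scenario $X_t$, draw samples $I_{j,k}$ from the conditional law of $I_j$, independently for all $j$ and $k$. Each takes one Gaussian step and one evaluation of a residual. The *corrected exposure* is
$$V^{n,m}=v(\tau_0,X_t)+\sum_{j=1}^n\frac1m\sum_{k=1}^mI_{j,k},\qquad n\ge0,\ m\ge1 .$$
We denote the $\alpha$-quantile of its positive part by $q^{n,m}(v)$. The case $n=0$ is the usual full re-evaluation with the network.

Until Sect. 3.4, the constants $c,C>0$ depend only on $t$, $T$, $\alpha$ and an upper bound for $\sigma_{\max}$.

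**Lemma 1** *Let $\mathcal J_t(v)<\infty$. Then $V^{n,m}=V+\zeta-D_n$ almost surely, where*
$$\zeta=\sum_{j\le n}\frac1m\sum_{k\le m}\big(I_{j,k}-\mathbb E[I_j\mid X_t]\big),\qquad D_n=\sum_{j>n}\mathbb E[I_j\mid X_t].$$
*Moreover, $\mathbb E\zeta^2\le C\mathcal J_t(v)/m$ and $\mathbb ED_n^2\le C4^{-n}\mathcal J_t(v)$.*

*Proof* Define $\hat I_j$ like $I_j$, with $\hat X$ in place of $X$. By construction,
$$\sum_{j\ge1}h_j^{-2}\,\mathbb E\hat I_j^2\le\max\{3,1/\tau_0\}\,\mathcal J_t(v).\tag{1}$$
The density of $X_s$ is at most $\sqrt2$ times that of $\hat X_s$, so $\mathbb EI_j^2\le\sqrt2\,\mathbb E\hat I_j^2$. The bound for $\zeta$ follows from conditional independence, and that for $D_n$ from the Cauchy–Schwarz inequality.

Now apply Itô's formula to $e^{-rs}v(\tau_0-s,X_{t+s})$, stopped before maturity and on leaving a ball. The growth condition and the finite loss allow us to remove the stopping by dominated convergence. This gives $V=v(\tau_0,X_t)+\sum_{j\ge1}\mathbb E[I_j\mid X_t]$. □

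## 3 Quantile approximation from residuals

We condition on $Y_t$, so that only the scalar $z=B_t$ varies. The exposure is then an increasing function of $z$, perturbed by a centred noise whose law depends on $z$. The noise may have atoms and only two moments. Moreover, the law of its $j$-th part changes over distances as short as $h_j$. We first study the price, then a single level, and then all levels together.

### 3.1 The price along the common factor

**Lemma 2**

*(a) For $x\in\mathbb R^d$, the function $U(z)=u(\tau_0,x+\bar\sigma z\mathbf 1)$ is a smooth increasing bijection from $\mathbb R$ to $(0,\infty)$, with*
$$\bar\sigma U\le U'\le\bar\sigma(U+K),\qquad 0\le \frac{U''}{U'}\le\bar\sigma+\frac K{U\sqrt{2\pi\tau_0}} .$$

*(b) $F$ has a density, which is at most $(\bar\sigma y\sqrt{2\pi t})^{-1}$ at $y>0$.*

*(c) Let $\tilde F$ be a distribution function with $\alpha$-quantile $\tilde q$, and let $0<\varepsilon\le\frac14\min\{\alpha,1-\alpha\}$. If $|\tilde F-F|\le\varepsilon$ on $[q/2,\infty)$, then $|\tilde q_+-q|\le C(q+K)\varepsilon$.*

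*Proof* *Part a* Put $K'=Ke^{-r\tau_0}\le K$. We have
$$U(z)=\mathbb E\big(Me^{\bar\sigma(z+\sqrt{\tau_0}Z)}-K'\big)_+,$$
where $Z$ is standard normal and $M>0$ is integrable and independent of $Z$. Hence $U'=\bar\sigma(U+K'\Pi)$, where $\Pi(z)$ is the probability of exercise. Conditioning on $M$ gives $0\le\Pi'\le(2\pi\tau_0)^{-1/2}$, and the claims follow.

*Part b* Condition on $Y_t$ and use $U'\ge\bar\sigma U$.

*Part c* The partial derivatives of $\log(u(\tau_0,\cdot)+K)$ are non-negative, and by (a) their sum is at most one. Thus $\log(V+K)$ is a $\sigma_{\max}\sqrt t$-Lipschitz function of a standard Gaussian vector.

For an $L$-Lipschitz function $f$ of such a vector, the Gaussian isoperimetric inequality (Borell, 1975) gives
$$\Phi^{-1}\big(\mathbb P(f\le a+Ls)\big)\ge\Phi^{-1}\big(\mathbb P(f\le a)\big)+s,\qquad s\ge0,$$
where $\Phi$ is the standard normal distribution function. So the quantiles $y_-$ and $y_+$ of $V$ at the levels $\alpha-2\varepsilon$ and $\alpha+\varepsilon$ satisfy $|y_\pm-q|\le C(q+K)\varepsilon$.

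Since $\tilde F(y_+)\ge\alpha$, we have $\tilde q_+\le y_+$. If $y_-\ge q/2$, then $\tilde F(y_-)<\alpha$ and so $\tilde q\ge y_-$. Otherwise $q-\tilde q_+\le q\le2(q-y_-)$. □

### 3.2 Sample means on a single level

We call a non-increasing function $G\colon[0,\infty)\to[0,\infty)$ an *envelope of size $s$* if $G(0)\le s$ and $\int_0^\infty G\le s^2$. The next lemma provides one envelope for a whole class of sums.

**Lemma 3** *Let $H\ge0$ be continuous and non-increasing on $(0,\infty)$, with $s^2=\int_0^\infty2aH(a)\,\mathrm da<\infty$. There is an envelope $G$ of size $6s$ such that*
$$\mathbb E\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|-a\Big)_+\le G(a),\qquad a\ge0,$$
*for every finite independent family that satisfies $\sum_i\mathbb P(|\xi_i|>b)\le H(b)$ for all $b>0$.*

*Proof* The left-hand side is at most $s$, because $\sum_i\mathbb E\xi_i^2\le s^2$.

For $a>0$, let $\Xi'$ and $\Xi''$ be the centred sums of $\xi_i1_{|\xi_i|\le a}$ and of $\xi_i1_{|\xi_i|>a}$. Then
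$$(|\Xi'+\Xi''|-a)_+\le a^{-3}\Xi'^4+|\Xi''|,$$
and
$$\mathbb E\Xi'^4\le3s^4+16\sum_i\mathbb E\big[\xi_i^41_{|\xi_i|\le a}\big],\qquad \mathbb E|\Xi''|\le2\sum_i\mathbb E\big[|\xi_i|1_{|\xi_i|>a}\big].$$
The function $f_a(b)=\min\{b,b^4/a^3\}$ increases in $b$ and decreases in $a$. Let $\nu$ be the measure with $\nu((b,\infty))=H(b)$. We can then take
$$G(a)=\min\Big\{s,\ 3s^4a^{-3}+16\int f_a\,\mathrm d\nu\Big\},\qquad G(0)=s .$$
Since $\int_0^\infty f_a(b)\,\mathrm da=\frac32b^2$ and $\int b^2\,\mathrm d\nu=s^2$, we get $\int G\le(1+\frac32+24)s^2$. □

Let $W$ be a compact interval. A *sample of scale $h$ and size $\gamma$ on $W$* is a random variable
$$I=\iota\big(\omega,z+\sqrt S\,Z\big),\qquad z\in W,$$
with the following properties. The function $\iota$ is measurable and the law of $\omega$ does not depend on $z$. We have $S=S(\omega)\ge h^2$, and $Z$ is standard normal and independent of $\omega$. Finally, some continuous non-increasing $H$ satisfies
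$$\mathbb P_z\big((1+|Z|)|I|>a\big)\le H(a)\quad(z\in W,\ a>0),\qquad\int_0^\infty2aH(a)\,\mathrm da\le\gamma^2 .\tag{2}$$
In particular $\mathbb E_zI^2\le\gamma^2$.

A *test function* is a function $\psi(x)=\int\psi''(y)(x-y)_+\,\mathrm dy$, where $\psi''$ is a smooth probability density with compact support.

**Lemma 4** *Let $\zeta$ be the centred mean of $m$ independent copies of such a sample. There is an envelope $G$ of size $C\gamma/\sqrt m$, with $C$ absolute, such that*
$$\big|\partial_z\,\mathbb E_z\psi(x+\zeta)\big|\le\frac1h\int\psi''(y)\,G(|y-x|)\,\mathrm dy$$
*on $W$, for all test functions $\psi$ and all $x\in\mathbb R$.*

*Proof* We integrate over the variables $\omega_k$ and $z+\sqrt{S_k}Z_k$ of the $k$-th copy $I_k$. Then $z$ enters only through Gaussian densities and through the centring. The logarithmic derivative of the $k$-th density is $L_k=Z_k/\sqrt{S_k}$, so
$$\partial_z\mathbb E_z\psi(x+\zeta)=\sum_{k}\mathbb E_z[L_k\psi(x+\zeta)]-\mathbb E_z[L_1I_1]\,\mathbb E_z\psi'(x+\zeta).\tag{3}$$
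By (2), the integrands are bounded in $L^1$ uniformly in $z$. Fubini's theorem therefore shows that $z\mapsto\mathbb E_z\psi(x+\zeta)$ is absolutely continuous with the derivative (3). We bound the right-hand side of (3) for every $z$.

Replace the $k$-th sample by an independent copy, marked by a prime, and put $\zeta^{(k)}=\zeta+(I_k'-I_k)/m$. By convexity,
$$Q_k=\psi(x+\zeta^{(k)})-\psi(x+\zeta)-(\zeta^{(k)}-\zeta)\,\psi'(x+\zeta)\ge0 .$$
As $L_k'$ is centred and independent of the unprimed variables, (3) equals $\sum_k\mathbb E_z[L_k'Q_k]$.

We have $|L_k'|\le(|Z_k|+|Z_k'|)/h$. This weight is symmetric in the two copies. Once it replaces $|L'_k|$, the first two terms of $Q_k$ therefore cancel in expectation. Hence (3) is bounded in absolute value by $h^{-1}\mathbb E_z[\eta\,\psi'(x+\zeta)]$, where
$$\eta=\frac1m\sum_k\mathbb E'\big[(|Z_k|+|Z_k'|)(I_k-I_k')\big]$$
and $\mathbb E'$ averages over the primed variables. By symmetry $\mathbb E_z\eta=0$. Subtracting $\psi'(x)$ gives
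$$\mathbb E_z[\eta\,\psi'(x+\zeta)]\le\int\psi''(y)\,\mathbb E_z\big[|\eta|1_{|\zeta|\ge|y-x|}\big]\,\mathrm dy .$$

Since $|\eta|1_{|\zeta|\ge a}\le(|\eta|-a)_++2(|\zeta|-a/2)_+$, it remains to apply Lemma 3 twice. For $\zeta$ we use the function $mH(ma)$. The variable $\eta$ is the centred sum of the independent variables
$$\xi_k=\frac1m\big((|Z_k|+\mathbb E|Z|)I_k-|Z_k|\,\mathbb E_zI\big),\qquad|\xi_k|\le\frac{(1+|Z_k|)|I_k|+\gamma|Z_k|}m .$$
For these we use $mH(ma/2)+m\,\mathbb P(\gamma|Z|>ma/2)$. Neither function depends on $z$, and $s^2\le8\gamma^2/m$ in both cases. □

### 3.3 Error bound for the corrected exposure

The next lemma combines the levels. The effect of one level is controlled by the concentration of the exposure perturbed by the other levels. This concentration is in turn controlled by the error we are estimating, which allows us to close the bound.

**Lemma 5** *Let $U\in C^2(W)$ with $U'\ge\lambda>0$. Let $\varphi\ge0$ be Lipschitz on $\mathbb R$ and vanish outside $W$. For $j=1,\dots,n$, let $\zeta_j$ be the centred mean of $m$ samples of scale $h_j$ and size $\gamma_j$, with all samples independent. Put*
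$$\theta=\frac1{m\lambda^2}\sum_{j=1}^n\frac{\gamma_j^2}{h_j},\qquad P=\|\varphi\|_\infty+\lambda h_1\|(\varphi/U')'\|_\infty .$$
*Then, with an absolute constant $C$,*
$$\sup_{y\in\mathbb R}\Big|\int_W\varphi(z)\Big[\mathbb P_z\Big(U(z)+\sum_j\zeta_j\le y\Big)-1_{U(z)\le y}\Big]\mathrm dz\Big|\le CP\theta .$$

*Proof* We may assume $\theta>0$. Call $j$ *coarse* if $h_j\ge C_1\theta$, where the absolute constant $C_1$ is chosen below. For a set $\mathcal S$ of indices, write $\zeta_{\mathcal S}=\sum_{j\in\mathcal S}\zeta_j$. Consider the left-hand side of the claim with $\zeta_{\mathcal S}$ in place of the full sum. Let $\beta<\infty$ be its maximum over all sets $\mathcal S$ of coarse indices.

*Step 1: concentration.* Let $\mathcal S$ be a set of coarse indices. Under the weight $\varphi(z)\,\mathrm dz$, the variable $U+\zeta_{\mathcal S}$ puts mass at most $2a\|\varphi\|_\infty/\lambda+2\beta$ on any interval of length $2a$. Integrating over level sets gives, for every non-increasing $G\ge0$ and every $y$,
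$$\int\varphi\,\mathbb E_zG(|y-U-\zeta_{\mathcal S}|)\,\mathrm dz\le\frac{2\|\varphi\|_\infty}\lambda\int_0^\infty G+2\beta G(0).\tag{4}$$

*Step 2: coarse levels.* For a test function $\psi$, put $\Psi(z)=\mathbb E_z\psi(U+\zeta_{\mathcal S})-\psi(U)$. Differentiating as in (3), one level at a time, gives
$$\Psi'=U'\,\mathbb E_z\big[\psi'(U+\zeta_{\mathcal S})-\psi'(U)\big]+\sum_{j\in\mathcal S}\Delta_j .$$
Here $\Delta_j$ is the expression (3) for level $j$, averaged over $x=U+\zeta_{\mathcal S\setminus\{j\}}$. We multiply by $\varphi/U'$ and integrate by parts:
$$\Big|\int\varphi\,\mathbb E_z\big[\psi'(U+\zeta_{\mathcal S})-\psi'(U)\big]\mathrm dz\Big|\le\|(\varphi/U')'\|_\infty\int_W|\Psi|+\frac1\lambda\sum_{j\in\mathcal S}\int\varphi|\Delta_j| .\tag{5}$$

Since $\zeta_{\mathcal S}$ is centred,
$$0\le\Psi\le\int\psi''(y)\,\mathbb E_z(|\zeta_{\mathcal S}|-|y-U|)_+\,\mathrm dy.$$
Let $H_j$ be the function in (2) for level $j$. We apply Lemma 3 with $\sum_jmH_j(ma)$ and change variables from $z$ to $U(z)$. This yields
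$$\int_W|\Psi|\le\frac C{\lambda m}\sum_j\gamma_j^2\le C\lambda h_1\theta .$$

By Lemma 4 and (4), the last term of (5) is at most
$$C_0\|\varphi\|_\infty\theta+C_0\beta\sum_{j\in\mathcal S}\frac{\gamma_j}{\lambda h_j\sqrt m},$$
with $C_0$ absolute and independent of $C_1$. By the Cauchy–Schwarz inequality and the geometric spacing, the sum is at most
$$\sqrt\theta\,\Big(\sum_{j\in\mathcal S}h_j^{-1}\Big)^{1/2}\le\sqrt{2/C_1}.$$

We choose $C_1=8C_0^2$ and let $\psi'$ converge pointwise to $1_{(y,\infty)}$ in (5). Taking the supremum over $y$ and $\mathcal S$ gives $\beta\le CP\theta+\beta/2$. Hence $\beta\le CP\theta$.

*Step 3: fine levels.* Let $\mathcal S$ consist of all coarse indices. The sum of the remaining $\zeta_j$ has variance at most
$$C_1\theta\sum_j\frac{\gamma_j^2}{mh_j}=C_1\lambda^2\theta^2=:b^2.$$
By Chebyshev's inequality, adding this sum changes $\mathbb P_z(U+\zeta_{\mathcal S}\le y)$ by at most $\mathbb E_zG(|y-U-\zeta_{\mathcal S}|)$, where $G(a)=\min\{1,b^2/a^2\}$. By (4), the total change is at most $4\|\varphi\|_\infty b/\lambda+2\beta\le CP\theta$. □

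We can now prove the upper bound. We write
$$\mathcal E_{n,m}(\delta)=\frac{\delta^2}m+\min\big\{2^{-n/2}\delta,\ (2^{-n}\delta)^{2/3}\big\},\qquad\delta(y)=\frac{y+K}{\bar\sigma y^2}\sqrt{\mathcal J_t(v)} .$$

**Theorem 1** *There are $c,C>0$, depending only on $t$, $T$, $\alpha$ and an upper bound for $\sigma_{\max}$, such that the following holds in every dimension. Let $v$ be a pricer with finite loss, and let $n\ge0$ and $m\ge1$.*

*(a) For all $y>0$,*
$$|\mathbb P(V^{n,m}\le y)-F(y)|\le C\,\mathcal E_{n,m}(\delta(y)).$$

*(b) If $\mathcal E_{n,m}(\delta(q))\le c$, then*
$$|q^{n,m}(v)-q|\le C\,(q+K)\,\mathcal E_{n,m}(\delta(q)).$$

*Proof* Part (b) follows from (a) and Lemma 2(c), because $\delta(y)\le4\delta(q)$ for $y\ge q/2$.

To prove (a), fix $y$. By Lemma 1 we may assume $\delta=\delta(y)>0$. Put
$$\Lambda=1+K/y,\qquad\lambda=\bar\sigma y/2,\qquad\ell=\frac1{(1+2\sigma_{\max})\Lambda}\le1,$$
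so that $\delta=\Lambda\sqrt{\mathcal J_t(v)}/(2\lambda)$.

Given $Y_t$, let $U(z)=u(\tau_0,Y_t+\bar\sigma z\mathbf 1)$, so that $V=U(B_t)$. Define $z^*$ by $U(z^*)=y$ and put $W=[z^*-\ell,z^*+\ell]$. By Lemma 2(a), $U\ge y/2$ on $W$. Therefore $U'\ge\lambda$ and $0\le U''/U'\le C\Lambda$ on $W$.

Let $\chi$ be the piecewise linear cut-off that equals one for $|z-z^*|\le\ell/2$ and vanishes outside $W$. We split $\mathbb E[1_{V^{n,m}\le y}-1_{V\le y}]$ using the weights $1-\chi(B_t)$ and $\chi(B_t)$.

*Step 1: away from the level set.* If $\chi(B_t)<1$, then $|V-y|\ge\lambda\ell/2$. The two indicators can then differ only if $|\zeta|$ or $|D_n|$ is at least $\lambda\ell/4$. By Lemma 1, this has probability at most
$$C\delta^2/m+C\min\{1,4^{-n}\delta^2\}\le C\mathcal E_{n,m}(\delta).$$

*Step 2: the size of the samples.* Put
$$\kappa_j=h_j^{-2}\,\mathbb E[\hat I_j^2\mid Y_t],\qquad\kappa=\sum_j\kappa_j.$$
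By (1), $\mathbb E\kappa\le C\mathcal J_t(v)$. Fix a value of $Y_t$ with $\kappa<\infty$.

Given $B_t=z$, we have $I_j=\iota_j(\omega_j,z')$ with
$$\omega_j=(S_j,Y_{t+S_j}),\qquad z'=B_{t+S_j}=z+\sqrt{S_j}\,Z.$$
The law of $\omega_j$ does not depend on $z$, and $S_j\ge h_j^2$. The variable $\hat I_j$ is given by the same function $\iota_j$, with $z'$ drawn from the $\mathcal N(0,2(t+S_j))$ density $\hat p$.

Let $p$ be the density of $B_t$ and put $p^*=\max_W(p+|p'|)$. As $W$ has length at most two, $p^*\le Ce^{-z^2/(4t)}$ for all $z\in W$. Also $z'^2\le(t+S_j)(z^2/t+Z^2)$. The density of $z'$ given $z\in W$ and $\omega_j$ thus satisfies
$$\frac{e^{-Z^2/2}}{\sqrt{2\pi S_j}}\le\frac C{p^*h_j}\,e^{-Z^2/4}\,\hat p(z').$$
On the event $(1+|Z|)|\iota_j|>a$, we have $e^{-Z^2/4}\le C\min\{1,|\iota_j|^3/a^3\}$. Hence (2) holds with
$$H_j(a)=\frac C{p^*h_j}\,\mathbb E\big[\min\{1,|\hat I_j|^3/a^3\}\bigm| Y_t\big],\qquad\gamma_j^2=\frac{3Ch_j\kappa_j}{p^*}.\tag{6}$$

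*Step 3: near the level set.* We apply Lemma 5 with $\varphi=\chi p$. Then $P\le C\Lambda p^*$, and (6) gives $P\theta\le C\Lambda\kappa/(m\lambda^2)$.

Where $|D_n|\le b$, the event $\{V^{n,m}\le y\}$ lies between the events $\{V+\zeta\le y-b\}$ and $\{V+\zeta\le y+b\}$. So for every $b\ge0$,
$$\Big|\mathbb E\big[\chi(B_t)(1_{V^{n,m}\le y}-1_{V\le y})\bigm|Y_t\big]\Big|\le\frac{C\Lambda\kappa}{m\lambda^2}+\frac{p^*b}\lambda+\mathbb P\big(B_t\in W,\ |D_n|>b\bigm|Y_t\big).$$
The first term has expectation at most $C\delta^2/m$. For the other two we have two choices of $b$.

First, take $b=\sum_{j>n}\gamma_j$, which is at most $C(2^{-n}\kappa/p^*)^{1/2}$. Then the third term vanishes. Since $p^*\le C$, the second has expectation at most $C2^{-n/2}\delta$.

Second, take $b=\lambda(2^{-n}\delta)^{2/3}$. By Lemma 1 and Chebyshev's inequality, both terms then have expectation at most $C(2^{-n}\delta)^{2/3}$.

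Taking the better choice completes the proof. □

### 3.4 Sharpness of the rates

In this subsection the model is fixed, in any dimension, and the constants may depend on it. We first construct a pricer whose error sits on the critical level set, just after the exposure date.

**Lemma 6** *There is $\ell_0>0$ with the following property. Let $k\ge0$, $0<A\le\ell_0$ and $\ell=\max\{A,2^{-k}\ell_0\}$. Then some pricer $v$ satisfies:*

*(a) $R_{\rm ic}=0$, and $R_{\rm int}(\tau_0-s,x)=0$ unless $|s|<4^{-k}\tau_0$ and $x$ lies in a fixed set of Lebesgue measure at most $C\ell$;*

*(b) $\mathcal J_t(v)\le C4^kA^2\ell$ and $\mathbb E(v(\tau_0,X_t)-V)^2\le CA^2\ell$;*

*(c) $\mathbb P(v(\tau_0,X_t)\le q+cA)\le\alpha-cA$.*

*Proof* The function $f=u(\tau_0,\cdot)$ is smooth and has no critical points. Take smooth cut-offs $\chi$ and $\vartheta$ with values in $[0,1]$. Let $\chi$ have compact support in $\mathbb R^d$ and equal one near a point of $\{f=q\}$. Let $\vartheta$ equal one on $[-1,1]$ and have support in $(-2,2)$. Define
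$$v(\tau,x)=u(\tau,x)+A\,\vartheta\Big(\frac{2\cdot4^k(\tau_0-\tau)}{\tau_0}\Big)\,\vartheta\Big(\frac{f(x)-q}\ell\Big)\chi(x).$$
The set $\{|f-q|\le2\ell\}\cap\operatorname{supp}\chi$ has measure at most $C\ell$, which gives (a). Part (b) follows because $|R_{\rm int}|\le C4^kA$ and the densities of $X_s$ and $\hat X_s$ are bounded uniformly for $s\ge t$.

For $\ell_0$ small enough, the event $\{\chi(X_t)=1,\ q-A/2<V\le q\}$ has probability at least $c'A$. On this event $v(\tau_0,X_t)=V+A$, and everywhere $v(\tau_0,X_t)\ge V$. For $c\le1/2$, Lemma 2(b) therefore bounds the probability in (c) by $\alpha+CcA-c'A$. It remains to take $c$ small. □

For $0<J\le1$ and a small constant $c_0$, part (b) shows that
$$A=c_0\min\{2^{-k/2}J^{1/2},\,2^{-2k/3}J^{1/3}\}\quad\text{implies}\quad\mathcal J_t(v)\le J.\tag{7}$$

**Theorem 2** *Let $\alpha>1/2$. There are $c,C,J_0>0$ such that, for all $n\ge0$, $m\ge1$ and $0<J\le J_0$,*
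$$c\,\mathcal E_{n,m}(\sqrt J)\le\sup_{\mathcal J_t(v)\le J}|q^{n,m}(v)-q|\le C\,\mathcal E_{n,m}(\sqrt J).$$

*Proof* The upper bound is Theorem 1.

For the second term of $\mathcal E_{n,m}$, use Lemma 6 with $k=n$ and $A$ from (7). By (a), all sampled residuals vanish. Hence $V^{n,m}=v(\tau_0,X_t)$, and (c) gives $q^{n,m}(v)\ge q+cA$. For $n=0$, this term dominates $J/m$, so it remains to treat $J/m$ for $n\ge1$.

Consider
$$v=u+\epsilon e^{-r\tau}\big(x_1+(r-\sigma_1^2/2)\tau\big).$$
Then $R_{\rm int}=0$ and $R_{\rm ic}=\epsilon x_1$, and we choose $\epsilon$ such that $\mathcal J_t(v)=J$. We have $V^{n,m}=V+\zeta$. The noise $\zeta$ is centred Gaussian and independent of $V$, and its variance $\nu$ is a positive constant times $J/m$.

The inequality of Ehrhard (1983) states that, for a Gaussian measure $\mu$, the function $\Phi^{-1}\circ\mu$ is concave under Minkowski combinations of convex sets. Since $u(\tau_0,\cdot)$ is convex, it follows that $\Phi^{-1}\circ F$ is concave on $(0,\infty)$. With $z_\alpha=\Phi^{-1}(\alpha)>0$, a supporting line at $q$ gives
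$$F(y)\le\Phi\big(z_\alpha+a(y-q)\big)\quad\text{for all }y.$$
Here $a>0$, because $F$ tends to one. Convolving with the law of $\zeta$ yields
$$\mathbb P(V^{n,m}\le y)\le\Phi\Big(\frac{z_\alpha+a(y-q)}{\sqrt{1+a^2\nu}}\Big).$$
Therefore $q^{n,m}(v)-q\ge z_\alpha(\sqrt{1+a^2\nu}-1)/a\ge cJ/m$. □

The same construction shows what is lost if the price error replaces the residual, or if uniform times replace the geometric ones.

**Proposition 1** *Let $0<J\le1$.*

*(a) There is a pricer with $\mathbb E(v(\tau_0,X_t)-V)^2\le J$ and $q^{0,1}(v)-q\ge cJ^{1/3}$.*

*(b) Replace the levels $j\ge2$ by the mean of $N\le J^{-2}$ samples of $-\tau_0e^{-rS}R_{\rm int}(\tau_0-S,X_{t+S})$, with $S$ uniform on $[0,\tau_0]$. Then some pricer with $\mathcal J_t(v)\le J$ has a PFE error of at least $cJ^{3/5}N^{-1/5}$.*

*Proof* *Part a* Use Lemma 6 with $A$ a small multiple of $J^{1/3}$, and with $k$ so large that $\ell=A$.

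*Part b* For a small constant $c_1\le1$, choose $k$ with $2^{-k}\le c_1(J/N^2)^{1/5}<2^{1-k}$, and take $A$ from (7). Put $b=J^{3/5}N^{-1/5}$. Since $NJ^2\le1$,
$$A\ge c_0(c_1/2)^{2/3}b,\qquad N4^{-k}\le c_1^2,\qquad N8^{-k}\le c_1^3b .$$
By Lemma 6(a), the correction is non-zero with probability at most $CN4^{-k}\ell\le Cc_1^2A$. For small $c_1$, this is less than the margin $cA$ in Lemma 6(c). The corrected quantile is therefore still at least $q+cA$. □

## 4 Consequences for exposure calculations

### 4.1 Networks trained on a box

For a fixed parameter, the loss $\mathcal J(v)$ of Glau and Wunderlich (2023) averages $R_{\rm int}^2$ over $(0,T)\times\Omega$ and $R_{\rm ic}^2$ over $\Omega$, where $\Omega$ is a box. The covariance of $\hat X_s$ has determinant $2s^d\det\Gamma$. Bounding its density gives
$$\mathcal J_t(v)\le\frac{\max\{1,T\}\,|\Omega|}{(2\pi t)^{d/2}\sqrt{2\det\Gamma}}\;\mathcal J(v)+\mathcal J_t^{\rm out}(v),$$
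where $\mathcal J_t^{\rm out}$ is the part of $\mathcal J_t$ that comes from $\hat X_s\notin\Omega$.

The second term cannot be dropped. The price of any payoff that agrees with $g$ on $\Omega$ has $\mathcal J=0$, but in general a different PFE. Also, the factor in the first term can grow exponentially with $d$.

It is therefore better to evaluate $\mathcal J_t$ directly or to train on it. This changes only the distribution of the collocation points, and it needs neither reference prices nor boundary data.

### 4.2 Dependence on the dimension

Apart from the size $q$ of the exposure itself, the dimension enters Theorem 1 only through $\bar\sigma$. For equal volatilities $\sigma$ and a common correlation $\rho>0$, we have $\bar\sigma^2\ge\rho\sigma^2$ for all $d$. In general $\bar\sigma^2\ge\lambda_{\min}(\Gamma)/d$. For uniformly elliptic models and fixed $q$ and $K$, the uncorrected error is thus $\mathcal O(\sqrt{d\,\mathcal J_t})$. The corrected error is $\mathcal O(d\,\mathcal J_t/m)$ once $n$ is large enough.

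### 4.3 Finitely many scenarios

**Corollary 1** *Let $\delta=\delta(q)>0$, $0<\varepsilon\le c$ and $0<\eta<1$. Choose*
$$m=\lceil\delta^2/\varepsilon\rceil,\qquad n=\max\{0,\lceil2\log_2(\delta/\varepsilon)\rceil\},\qquad M\ge\varepsilon^{-2}\log(2/\eta).$$
*With probability at least $1-\eta$, the empirical $\alpha$-quantile of $M$ independent copies of $(V^{n,m})_+$ is within $C(q+K)\varepsilon$ of $q$. The constants depend on the same quantities as in Theorem 1.*

*Proof* We have $\mathcal E_{n,m}(\delta)\le2\varepsilon$. The empirical distribution function differs somewhere from the true one by more than $\varepsilon$ with probability at most $2e^{-2M\varepsilon^2}\le\eta$ (Massart, 1990). Now combine Theorem 1(a) with Lemma 2(c). □

If $\delta^2\le\varepsilon^2$, no correction is needed. If only $\delta^2\le\varepsilon$, then $\lceil\log_2(1/\varepsilon)\rceil$ residual evaluations per scenario suffice. These counts exclude the cost of training.

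At the other extreme, $v=0$ and $n=1$ give plain nested simulation, and Theorem 1 yields the bias $\mathcal O(1/m)$. The joint density assumed by Gordy and Juneja (2010) does not exist in this case, since all inner payoffs vanish with positive probability.

## 5 Conclusion

For basket calls and risk levels above $1/2$, we have determined the worst-case PFE error of a pricer with small PDE loss $J$. With $m$ residual samples on each of $n$ geometric levels, its exact order is
$$\frac Jm+\min\big\{2^{-n/2}J^{1/2},\ 2^{-2n/3}J^{1/3}\big\}.$$
A bound on the residual therefore gives a stronger guarantee for quantiles than the same bound on the price error. Logarithmically many evaluations of the residual then double the order.

The analysis is for a fixed date $0<t<T$, and the constants have not been optimised. It uses that the price increases along the common factor, so netting sets without such a direction are not covered. We make no claim about how quickly training reduces the loss.
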